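\documentclass[12pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\In}{\operatorname{In}}

\begin{document}

\title{A Counting Proof of the General Upper Bound for Secure Network Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In secure network function computation, the sink of a directed acyclic network must compute a target function $f$ with zero error, while any $r$ edges must reveal nothing about a security function $\zeta$. Zhou and Fu proved a cut-set upper bound on the capacity of this model for arbitrary $f$ and $\zeta$ over finite alphabets. In this paper, we prove their bound in full by a short counting argument. We fix what the wiretapper sees, overwrite the sources that the cut does not separate from the sink, and count the words on the remaining edges of the cut. The argument needs no conditional entropies, no independence between sources, and no auxiliary global cut. It also gives a stronger inequality: the entropy in the denominator of the bound is replaced by the logarithm of the number of values, and the target function need not decompose across the cut. For the product of $s$ bits on a one-relay network, this inequality gives the exact capacity, which the entropy bound exceeds by a factor that is unbounded in $s$.
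\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets the nodes of a network process the symbols that they forward. In network function computation \cite{AFKZ}, this freedom is used to deliver a function of distributed messages to a sink. Secrecy against an eavesdropper, formalized by Shannon \cite{Shannon}, was brought into network coding by Cai and Yeung \cite{CY}. The model of Guang et al. \cite{GBY} joins the two subjects: one function of the messages is to be computed, and another is to be hidden. Its basic quantity is the secure computing capacity, the largest number of function values that can be securely delivered per network use.

\subsection{Related Works}

Without a wiretapper, the standard upper bounds are combinatorial. Appuswamy et al. \cite{AFKZ} counted the classes of inputs that a cut must distinguish. Huang et al. \cite{HTYG} made this method valid for all networks by fixing the messages of sources that reach the cut but are not separated by it. Guang et al. \cite{GYYL} then refined the count by partitioning the cut.

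With a wiretapper, the upper bounds have been derived from entropy. For a sum over a finite field, Guang et al. \cite{GBY} and Xu et al. \cite{XGL} treated the protection of all messages, and Bai et al. \cite{BGY} treated the protection of the sum. Xu et al. \cite{XCG} obtained bounds for vector-linear target and security functions. Zhou and Fu \cite[Theorem III.1]{ZF} proved a bound for arbitrary functions, and this bound is our subject. Their proof, the only one we know at this generality, follows the pattern of \cite{GBY,BGY}. It conditions on the messages and keys of the sources not separated by the cut, shows that the wiretapper gains nothing from this conditioning, and applies the chain rule.

\subsection{Contributions and Organization of the Paper}

We give a simpler proof of \cite[Theorem III.1]{ZF}, under exactly its hypotheses. Take a function $h$ that is hidden from the wiretapper and can be recovered from the cut, and consider the inputs consistent with one observation of the wiretapper. Security forces $h$ to take all of its values on these inputs. Computability allows it no more values than there are words on the untapped edges of the cut. Comparing the two numbers proves the bound, in the stronger form of Proposition~\ref{prop:count}.

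Both halves of the count have classical origins. The first is Shannon's argument that a perfect cipher has at least as many keys as messages \cite{Shannon}. The second adapts the source-fixing argument of Huang et al. \cite{HTYG}, and our Lemma~\ref{lem:path} uses their backward walk along edges \cite[Lemma 5]{HTYG}. In secret sharing, it is also known that the entropy of the secret can be replaced by the logarithm of its number of values \cite{BDV}. Our contribution is to combine these ideas on a single observation of the wiretapper, where they replace the whole entropy calculation. The proof is self-contained.

Section~\ref{sec:prelim} recalls the model. Section~\ref{sec:bound} proves the bound and gives an example in which the counting inequality is strictly better. Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}

\subsection{Secure Network Function Computation Model}

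We use the model of \cite{GBY,ZF}. A network $\mathcal N$ is a finite directed acyclic graph, possibly with parallel edges, with edge set $\mathcal E$, sources $S=\{\sigma_1,\dots,\sigma_s\}$ and a sink $\rho\notin S$. No edge enters a source, and every node other than $\rho$ has a path to $\rho$. The set of edges entering a node $v$ is $\In(v)$. In one use of the network, each edge carries one symbol of a finite alphabet $\mathcal B$.

Source $\sigma_i$ has a finite alphabet $\mathcal A_i$. For $I\subseteq S$, put $\mathcal A_I=\prod_{\sigma_i\in I}\mathcal A_i$, and let $m_I$ be the restriction of $m_S\in\mathcal A_S$ to $I$. The target function $f$ and the security function $\zeta$ are arbitrary nonconstant functions on $\mathcal A_S$. The wiretapper observes one member of $\mathcal W_r=\{W\subseteq\mathcal E:|W|\le r\}$.

For a function $h$ on $\mathcal A_S$, let $\im h$ be its set of values, and let $H(h)$ be its entropy when the argument is uniform on $\mathcal A_S$. Logarithms are to base $2$.

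\subsection{Function-Computing Secure Network Code}

In an $(\ell,n)$ code, source $\sigma_i$ holds a message $\mathbf M_i\in\mathcal A_i^\ell$ and a key $\mathbf K_i$ from a finite set $\mathcal K_i$. All messages and keys are uniform and mutually independent. An \emph{input} is a tuple $x=(x_1,\dots,x_s)$ with $x_i=(\mathbf m_i,\mathbf k_i)\in\mathcal A_i^\ell\times\mathcal K_i$. A function $h$ on $\mathcal A_S$ acts on an input by ignoring the keys and treating the $\ell$ positions separately:
\[
h(x)=h(\mathbf m_S)=\bigl(h(m_{1,j},\dots,m_{s,j}):1\le j\le\ell\bigr).
\]

On input $x$, each edge $e$ carries a word $\hat g_e(x)\in\mathcal B^n$. If the tail of $e$ is $\sigma_i$, this word is a function of $x_i$. Otherwise, it is a function of the words entering the tail of $e$. For $E\subseteq\mathcal E$, put $\hat g_E(x)=(\hat g_e(x):e\in E)$, and let $Y_E$ be the corresponding random vector. The code is \emph{admissible} if it meets two conditions:
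\begin{itemize}
\item \textbf{Computability:} there is a decoder $\hat\varphi$ with $\hat\varphi(\hat g_{\In(\rho)}(x))=f(x)$ for every input $x$.
\item \textbf{Security:} $Y_W$ and $\zeta(\mathbf M_S)$ are independent for every $W\in\mathcal W_r$.
\end{itemize}
The secure computing capacity $\hat{\mathcal C}(\mathcal N,f,\mathcal W_r,\zeta)$ is the supremum of $\ell/n$ over all admissible codes, and is $0$ if there are none.

\section{Upper Bound on the Secure Computing Capacity}\label{sec:bound}

In this section, we prove the counting inequality and read off the bound of \cite{ZF}. We begin with the terms needed to state them. For $C\subseteq\mathcal E$, let
\begin{align*}
D_C&=\{\sigma\in S:\text{some path from $\sigma$ contains an edge of $C$}\},\\
I_C&=\{\sigma\in S:\text{every path from $\sigma$ to $\rho$ contains an edge of $C$}\}.
\end{align*}
We call $C$ a \emph{cut set} if $I_C\neq\emptyset$, and a \emph{global} cut set if $I_C=S$. Given $C$ and $a\in\mathcal A_{S\setminus I_C}$, define a function $f^a$ on $\mathcal A_S$ by
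\[
f^a(m_S)=f(m_{I_C},a).
\]
For a global cut set, $a$ is the empty tuple and $f^a=f$.

\begin{definition}[cf. \cite{GK,ZF}]
Let $g_1,g_2$ be functions on $\mathcal A_S$. A \emph{common function} of $g_1$ and $g_2$ is a function $h$ on $\mathcal A_S$ such that $h=\alpha\circ g_1=\beta\circ g_2$ for some maps $\alpha,\beta$. A common function of largest entropy is denoted by $g_1\sqcap g_2$.
\end{definition}

Since every point of $\mathcal A_S$ has positive probability, this agrees with the condition $H(h\mid g_1)=H(h\mid g_2)=0$ used in \cite{ZF}.

\begin{definition}[\cite{ZF}]
For a cut set $C$, the pair $(C,f)$ is \emph{strongly decomposable} if
\begin{equation}\label{eq:decomp}
f(m_S)=\hat f\bigl(f_C(m_{I_C}),m_{S\setminus I_C}\bigr)
\end{equation}
for some functions $f_C$ and $\hat f$ such that $\hat f(\,\cdot\,,a)$ is injective for every $a$. If, in addition, $W\in\mathcal W_r$ satisfies $W\subseteq C$ and $D_W\subseteq I_C$, then $(C,W)$ is \emph{valid}.
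\end{definition}

The graph enters the proof only through the following lemma.

\begin{lemma}\label{lem:path}
Let $x,x'$ be inputs of an admissible code, and let $W,C\subseteq\mathcal E$.
\begin{itemize}
\item[(a)] If $x$ and $x'$ agree at all sources in $D_W$, then $\hat g_W(x)=\hat g_W(x')$.
\item[(b)] If $x$ and $x'$ agree at all sources outside $I_C$ and $\hat g_C(x)=\hat g_C(x')$, then $f(x)=f(x')$.
\end{itemize}
\end{lemma}

\begin{proof}
Call an edge $e$ \emph{changed} if $\hat g_e(x)\ne\hat g_e(x')$. The tail of a changed edge is either a source $\sigma_i$ with $x_i\neq x_i'$ or the head of another changed edge. Walking backward in the finite acyclic graph, we see that every changed edge ends a path of changed edges from a source at which $x$ and $x'$ differ.

In (a), such a source lies outside $D_W$, so no edge of $W$ is changed. In (b), it lies in $I_C$, so a path of changed edges to $\rho$ would contain an edge of $C$. As no edge of $C$ is changed, no edge entering $\rho$ is changed, and computability gives $f(x)=f(x')$.
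\end{proof}

\begin{proposition}\label{prop:count}
Let $C$ be a cut set, and let $W\in\mathcal W_r$ satisfy $W\subseteq C$ and $D_W\subseteq I_C$. Let $a\in\mathcal A_{S\setminus I_C}$, and let $h$ be a common function of $f^a$ and $\zeta$. Then every admissible $(\ell,n)$ code satisfies
\begin{equation}\label{eq:count}
|\im h|^{\ell}\le|\mathcal B|^{\,n(|C|-|W|)}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $y$ with $\Pr(Y_W=y)>0$, and let $X=\{x:\hat g_W(x)=y\}$. We count the values of $h$ on $X$.

\emph{All $|\im h|^\ell$ values occur.} Any $u\in(\im h)^\ell$ equals $h(\mathbf m_S)$ for some messages $\mathbf m_S$. The events $Y_W=y$ and $\zeta(\mathbf M_S)=\zeta(\mathbf m_S)$ have positive probability and are independent by security. Hence some $x\in X$ has $\zeta(x)=\zeta(\mathbf m_S)$. Since $h$ is a function of $\zeta$, we get $h(x)=u$.

\emph{At most $|\mathcal B|^{n(|C|-|W|)}$ values occur.} For $x\in X$, form $\bar x$ by overwriting each source $\sigma_i\notin I_C$ with the message $(a_i,\dots,a_i)$ and a fixed key, the same for all $x$. Then $f(\bar x)=f^a(x)$. Since $D_W\subseteq I_C$, Lemma~\ref{lem:path}(a) gives $\hat g_W(\bar x)=y$.

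Suppose that $x,x'\in X$ satisfy $\hat g_{C\setminus W}(\bar x)=\hat g_{C\setminus W}(\bar x')$. Then $\bar x$ and $\bar x'$ produce the same words on all of $C$, and they agree outside $I_C$. Lemma~\ref{lem:path}(b) gives $f^a(x)=f^a(x')$, and so $h(x)=h(x')$. Thus, on $X$, the value $h(x)$ is determined by $\hat g_{C\setminus W}(\bar x)$, which consists of $n(|C|-|W|)$ symbols of $\mathcal B$.
\end{proof}

In the bounds below, a term with denominator $0$ imposes no constraint and is read as $+\infty$.

\begin{theorem}[Zhou and Fu {\cite[Theorem III.1]{ZF}}]\label{thm:main}
Every model $(\mathcal N,f,\mathcal W_r,\zeta)$ satisfies
\[
\hat{\mathcal C}(\mathcal N,f,\mathcal W_r,\zeta)\le
\min_{(C,W)\ \mathrm{valid}}\frac{|C|-|W|}{H(f_C\sqcap\zeta)}\cdot\log|\mathcal B|,
\]
where $f_C$ comes from any strong decomposition \eqref{eq:decomp}. The bound does not depend on these choices.
\end{theorem}

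\begin{proof}
Let $(C,W)$ be valid, and fix any $a\in\mathcal A_{S\setminus I_C}$. We have $f^a=\hat f(f_C,a)$ with $\hat f(\,\cdot\,,a)$ injective, so $f_C$ and $f^a$ are functions of each other. The common functions of $f_C$ and $\zeta$ are therefore those of $f^a$ and $\zeta$, whichever $f_C$ is chosen. Applying Proposition~\ref{prop:count} to $h=f_C\sqcap\zeta$, we obtain
\[
\ell\,H(f_C\sqcap\zeta)\le\ell\log|\im h|\le n(|C|-|W|)\log|\mathcal B|
\]
for every admissible $(\ell,n)$ code. This is the required bound on $\ell/n$.
\end{proof}

\begin{remark}
The proof in \cite{ZF} keeps the sources outside $I_C$ random. It must then use their independence from the other sources to show that conditioning on them preserves secrecy. It also enlarges $C$ to a global cut set, combines three vanishing conditional entropies with the chain rule, and needs a separate entropy lemma for the choice of $f_C$. Overwriting these sources makes those steps unnecessary, and the only property of entropy left is $H(h)\le\log|\im h|$.

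In particular, the proof of Proposition~\ref{prop:count} uses neither independence nor uniformity of the messages and keys. It applies to any joint distribution in which every $\mathbf m_S$ has positive probability, provided that computability is still required for all inputs.
\end{remark}

\begin{remark}
The convention on zero denominators is needed, even for $0/0$. Join each of two binary sources to $\rho$ by one binary edge, and take $f=\zeta=m_1\oplus m_2$ and $r=1$ (cf. \cite[Example 1]{BGY}). Sending both messages uncoded is admissible and has rate $1$. Yet if $C=W$ consists of the edge leaving $\sigma_1$, then $(C,W)$ is valid and $|C|-|W|=H(f_C\sqcap\zeta)=0$. For the same reason, the zero-capacity criterion in \cite[Corollary III.2]{ZF} should be restricted to cut sets with $H(f_C\sqcap\zeta)>0$.
\end{remark}

Proposition~\ref{prop:count} does not ask $(C,f)$ to be strongly decomposable. It takes a simple form when all messages are protected.

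\begin{corollary}\label{cor:source}
If $\zeta$ is the identity function, then for every target function $f$,
\[
\hat{\mathcal C}(\mathcal N,f,\mathcal W_r,\zeta)\le
\min_{C,W,a}\frac{|C|-|W|}{\log|\im f^a|}\cdot\log|\mathcal B|,
\]
where $C$, $W$ and $a$ range as in Proposition~\ref{prop:count}.
\end{corollary}

\begin{proof}
The function $f^a$ is a common function of itself and $\zeta$, so we may take $h=f^a$ in \eqref{eq:count}.
\end{proof}

For instance, let $\mathcal A_i=\mathcal B=\mathbb F_q$ and $f(m_S)=m_S\cdot T$, and let $T_{I_C}$ consist of the rows of $T$ indexed by $I_C$. Then $|\im f^a|=q^{\operatorname{Rank}(T_{I_C})}$, and each term of the minimum becomes $(|C|-|W|)/\operatorname{Rank}(T_{I_C})$. This recovers \cite[Theorem IV.1]{ZF} and, for the sum, \cite[Theorem 1]{GBY}. For nonlinear functions, counting can give much more than entropy.

\begin{example}
Let $s\ge2$. Join each source to a relay $v$ by two parallel edges, and join $v$ to $\rho$ by two parallel edges. Take $\mathcal A_i=\mathcal B=\{0,1\}$, $f(m_S)=m_1m_2\cdots m_s$ and $r=1$, and let $\zeta$ be the identity function.

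With $C=\In(\rho)$ and $W$ one of its two edges, Corollary~\ref{cor:source} bounds the capacity by $1$. To attain this rate, let $\sigma_i$ send a uniform key bit $k_i$ on one edge and $m_i\oplus k_i$ on the other. The relay recovers all messages and sends $k_1$ and $f(m_S)\oplus k_1$. The sink can decode, and each edge carries a uniform bit independent of the messages. Hence the capacity is exactly $1$.

We now evaluate Theorem~\ref{thm:main}. If a cut set $C$ is not global, then $f^a$ is constant for $a=(0,\dots,0)$ and nonconstant for $a=(1,\dots,1)$. These two functions cannot both determine and be determined by one $f_C$, so $(C,f)$ is not strongly decomposable. Every valid pair therefore has a global cut set, with $|C|\ge2$ and $H(f_C\sqcap\zeta)=H(f)$. The minimum is attained by the pair used above and equals
\[
\frac1{H(f)}=\frac{1}{s2^{-s}-(1-2^{-s})\log(1-2^{-s})}.
\]
This exceeds $1$ for every $s\ge2$ and tends to infinity with $s$.
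\end{example}

\section{Conclusion}\label{sec:conclusion}

In this paper, we proved the general upper bound of Zhou and Fu for zero-error, perfectly secure network function computation by counting the values of a common function on the inputs consistent with one observation of the wiretapper. The same count replaces entropy by the logarithm of the number of values and applies to cut sets across which the target function does not decompose.

We have not addressed the refinements that partition a cut, obtained in \cite{GYYL} without security and in \cite{XCG} for vector-linear functions. Carrying out such a refined count on one observation of the wiretapper may lead to sharper bounds for general target and security functions.

\end{document}
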